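\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Admissible Windows for the Sequential Detection of Space-Time Signals under Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Control limits for kernel and scan detectors are often derived from two model-free assumptions on the noise: an invariance principle on axis-parallel boxes, and a moment inequality of some order $p\ge2$. We determine for which windows these assumptions yield the Gaussian limit. For $p=2$, the spatial weight of a sequential detector must have bounded variation in the sense of Hardy and Krause, so the sufficient condition of Prause and Steland is also necessary. A retrospective scan permits exactly the sums of such a function and a function with integrable Fourier transform. For $p>2$, both procedures permit exactly the windows in a convolution space of Fig\`a-Talamanca and Gaudry. For every other window we construct stationary, ergodic and uncorrelated noise which satisfies the assumptions, but under which the false alarm probability tends to one along a subsequence, whatever the control limit. For video data, tilted polygons require $p>2$, regions with smooth boundary require $p>4$, and a search over all convex regions requires $p>6$. Each of these conditions is necessary and sufficient.
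\end{abstract}

\section{Introduction}

In imaging, remote sensing and materials testing one often has to decide whether a signal has departed from a reference signal, and if so, when and where. The data form a block of noisy samples
\begin{equation}\label{model}
y_k=f(k_1/n_1,\dots,k_q/n_q)+\eps_k,\qquad 1\le k_i\le n_i .
\end{equation}
The first coordinate is time, and $q=3$ describes a video. A standard detector moves a window over the residuals and gives an alarm when the weighted sum becomes large. Its control limit comes from a Gaussian limit process, and this limit should be valid without a model for the noise.

For $q=1$, Pawlak and Steland (2013) derived the limit from a functional central limit theorem for the noise. Prause and Steland (2017) treated random fields under the invariance principle on axis-parallel boxes. They locate a change by means of a spatial weight, which their proof requires to be of bounded variation in the sense of Hardy and Krause. This excludes the indicator of a disc or of a tilted rectangle. Their Remark~4.1 suggests It\^o integrals as a way to admit unsmoothed indicators. Kirch, Klein and Meyer (2023) need such windows to find cracks in concrete. They observe that the invariance principle does not cover them, and they prove a limit theorem for $M$-dependent noise with more than $2q$ moments.

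This leaves open which windows the assumptions actually permit. We answer that question for the invariance principle combined with a moment inequality of any order $p\ge 2$. The answer is a dichotomy. Either the window belongs to an explicit function space, and the limit theorem holds for every such noise. Or there is one fixed noise, stationary, ergodic and uncorrelated, under which the detector statistic diverges along a subsequence. For the monitoring of a video with a sharply bounded window, the result reads as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Region searched for in each frame & Necessary and sufficient\\
\hline
finite union of axis-parallel rectangles & invariance principle alone\\
any other polygon & $p>2$\\
a region with smooth boundary & $p>4$\\
all discs, or all convex regions, at once & $p>6$\\
\hline
\end{tabular}
\end{center}
In particular, It\^o integrals define the limit process for a disc window, but they cannot give convergence under the invariance principle alone.

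For independent noise, two moments suffice for all these shapes (Bass, 1985; Alexander and Pyke, 1986). For dependent noise, El Machkouri, Voln\'y and Wu (2013) combine a moment inequality with entropy bounds. They need $p>2(V-1)$ for a Vapnik--Chervonenkis class of index $V$, and exponential moments for the convex sets. The strong approximation of Bonnerjee and Karmakar (2026) concerns boxes. The closest negative results known to us are those of El Machkouri and Voln\'y (2003) and El Machkouri and Ouchti (2006). They show that the set-indexed invariance principle can fail for martingale differences with any given number of moments, for classes of sets built for this purpose. M\"uller (2011) studies the consequences of a weak convergence assumption for efficient testing, in a setting where the law of the noise may change with the sample size. Here the window is given, and a single stationary field has to satisfy the invariance principle for all block shapes.

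Several of our tools are classical. The duality between convolution operators and sums of convolutions is due to Fig\`a-Talamanca and Gaudry (1967), and our form of it follows the domination argument of Pietsch (1967). Superposing perturbations on rapidly growing scales is a familiar source of counterexamples, see Herrndorf (1983). For convex regions we use the boundary parametrization of Dudley (1974) and an inequality of Strichartz (1977). The new step is Proposition~\ref{hide}, which turns test functions into one stationary field that still obeys the invariance principle.

Section~\ref{alg} describes the detectors and Section~\ref{lim} contains the characterizations. Section~\ref{ext} treats sharp windows and unknown shapes. All proofs are given in the appendix.

\section{The detection algorithm}\label{alg}

Put $n=(n_1,\dots,n_q)$, $|n|=n_1\cdots n_q$ and $I=(0,1]^q$. By $n\to\infty$ we mean $\min_i n_i\to\infty$. The null hypothesis is $H_0:f=f_0$ for a given reference signal $f_0$. We attach the sample $y_k$ to the cell $C_k=\prod_i((k_i-1)/n_i,k_i/n_i]$ and set
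\[
R_n(z)=|n|^{1/2}\bigl(y_k-f_0(k/n)\bigr)\quad\text{for }z\in C_k,\qquad R_n=0\text{ outside }I .
\]
A \emph{window} is a real function $w\in L^2(\R^q)$ with compact support. Its detector process is
\begin{equation}\label{process}
F_n^w(s,x)=\int_{z_1\le s}w(x-z)R_n(z)\,dz,\qquad s\in[0,1],\ x\in\R^q .
\end{equation}
For $s=l/n_1$ this is $|n|^{-1/2}$ times the sum of the residuals in the first $l$ frames, each weighted by the mean of $w(x-\cdot)$ over its cell. Apart from this averaging, which is customary for set-indexed sums, (\ref{process}) is the process of Prause and Steland (2017). Their windows are products $w=\varphi\otimes g$ of a temporal kernel $\varphi(u_1)$ and a spatial weight $g(u_2,\dots,u_q)$. Their sinc kernels can be cut off, since only a bounded range of arguments occurs.

We consider two procedures with a control limit $c$. In \emph{monitoring}, an alarm is given at time
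\[
\inf\Bigl\{s\in[0,1]:\sup_x|F_n^w(s,x)|>c\Bigr\}.
\]
In \emph{scanning}, the whole block is available, and $H_0$ is rejected if $\sup_x|F_n^w(1,x)|>c$.

\section{Process limit distributions}\label{lim}

\subsection{Preliminaries}

A \emph{box} is a product of bounded intervals. We write $\|\cdot\|_p$ for Lebesgue norms, $\|X\|_{p,P}=(\E|X|^p)^{1/p}$, and $p'=p/(p-1)$. Let $\xi_n$ denote $R_n$ under $H_0$, so that $\xi_n=|n|^{1/2}\eps_k$ on $C_k$. Then
\[
Z_n(z)=\int_{(-\infty,z]}\xi_n
\]
is the interpolated partial sum field. Let $B$ be a Brownian sheet on $[0,1]^q$.

\medskip\noindent\textbf{Assumption 1:} The field $\{\eps_k\}_{k\in\Z^q}$ is centered and weakly stationary, and $Z_n\Rightarrow\sigma B$ in $C[0,1]^q$ as $n\to\infty$, for some $\sigma\ge0$.

\medskip\noindent\textbf{Assumption 2 (order $p$):} There is a constant $C_\eps$ such that, for all finitely supported real arrays $(a_k)$,
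\[
\Bigl\|\sum_ka_k\eps_k\Bigr\|_{p,P}\le C_\eps\Bigl(\sum_k a_k^2\Bigr)^{1/2}.
\]

For $2\le p<\infty$ let $\cN_p$ be the class of fields that satisfy both assumptions. It decreases with $p$. Assumption~1 is the invariance principle of Prause and Steland (2017); interpolation makes no difference because the limit is continuous. For $p=2$, Assumption~2 says that the spectral density is bounded, which holds if the covariances are absolutely summable. Fields whose physical dependence measures of order $p$ are summable belong to $\cN_p$, see El Machkouri, Voln\'y and Wu (2013, Proposition~1) and Voln\'y and Wang (2014, Theorem~5.1).

\begin{definition}\label{adm}
A window $w$ is \emph{$p$-admissible for monitoring} if, under $H_0$ and for every noise in $\cN_p$,
\[
F_n^w(s,x)\Rightarrow F^w(s,x)=\sigma\int_{I\cap\{z_1\le s\}}w(x-z)\,dB(z)
\]
in the supremum norm on $[0,1]\times\R^q$. It is \emph{$p$-admissible for scanning} if this holds for the processes $F_n^w(1,\cdot)$.

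A statistic \emph{breaks down in $\cN_p$} if there are a field $\eps\in\cN_p$ and integers $m_j\to\infty$ with the following properties. The field is strictly stationary, ergodic and uncorrelated, with $\E\eps_k^2=\sigma^2=1$, and it is the sum of a Gaussian field and a bounded field. Under $H_0$ the statistic tends to infinity in probability along $n=(m_j,\dots,m_j)$.
\end{definition}

Two function spaces appear in the results. Let $\cV$ be the space of windows whose distributional derivative $\partial_1\cdots\partial_qw$ is a finite signed measure $\nu$. In this case $w(z)=\nu((-\infty,z])$ almost everywhere. Up to null sets, these are the windows of bounded variation in the sense of Hardy and Krause (Aistleitner and Dick, 2015).

Let $\cA_p$ be the space of functions
\begin{equation}\label{Ap}
w=\sum_{i\ge1}f_i*g_i\qquad\text{with}\qquad\sum_{i\ge1}\|f_i\|_2\|g_i\|_{p'}<\infty ,
\end{equation}
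normed by the infimum of the last sum. By Young's inequality the series converges in $L^r$, where $1/r=1/2-1/p$. The space $\cA_2$ is the Wiener algebra of functions with integrable Fourier transform.

\subsection{Asymptotics under the Null Hypothesis}

The first theorem shows that the condition of Prause and Steland (2017) cannot be weakened.

\begin{theorem}\label{mon2}
Let $q\ge2$ and $w=\varphi\otimes g$, where $\varphi\ne0$ is a window of bounded variation on $\R$ and $g$ is a window on $\R^{q-1}$. Then $w$ is $2$-admissible for monitoring if and only if $g\in\cV$. Otherwise $\sup_{s,x}|F_n^w(s,x)|$ breaks down in $\cN_2$.
\end{theorem}

Sufficiency uses only Assumption~1, and necessity uses only uncorrelated noise. The answer is therefore the same with or without Assumption~2. For scanning there is a second source of admissible windows.

\begin{theorem}\label{scan2}
A window $w$ on $\R^q$, $q\ge1$, is $2$-admissible for scanning if and only if $w\in\cV+\cA_2$. Otherwise $\sup_x|F_n^w(1,x)|$ breaks down in $\cN_2$.
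\end{theorem}

With more than two moments the two procedures behave alike.

\begin{theorem}\label{mainp}
Let $2<p<\infty$ and let $w$ be a window on $\R^q$, $q\ge1$. The following are equivalent:
\begin{itemize}
\item[(a)] $w$ is $p$-admissible for monitoring;
\item[(b)] $w$ is $p$-admissible for scanning;
\item[(c)] $w\in\cA_p$.
\end{itemize}
If they fail, then $\sup_x|F_n^w(1,x)|$ breaks down in $\cN_p$.
\end{theorem}

Membership in $\cA_p$ can often be read off from $\widehat w(\theta)=\int w(u)e^{-i\theta\cdot u}du$.

\begin{lemma}\label{fourier}
Let $w$ be a window and $2\le p<\infty$.
\begin{itemize}
\item[(a)] If $\sum_{k\ge0}2^{kq/p}\|\widehat w\,\1_{\{2^k\le|\theta|<2^{k+1}\}}\|_2<\infty$, then $w\in\cA_p$.
\item[(b)] If $w\in\cA_p$, then $\int|\widehat w(\theta)|(1+|\theta|)^{q/p-q/2}\,d\theta<\infty$.
\end{itemize}
\end{lemma}

For example, the Fourier transform of $(1-|u|^2)_+^\lambda$, $\lambda\ge0$, is a multiple of $J_{\lambda+q/2}(|\theta|)|\theta|^{-\lambda-q/2}$. By Lemma~\ref{fourier} this kernel lies in $\cA_p$ exactly when $\lambda>q/p-1/2$. Now take $q=3$, a smooth window $\varphi\neq0$ and $g(u)=(1-|u|^2)_+^{3/4}$ on $\R^2$. Then $g\in\cA_2\setminus\cV$. Hence $\varphi\otimes g$ is $2$-admissible for scanning but not for monitoring, and it is $p$-admissible for both if $p>2$.

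\subsection{Asymptotics under the Alternative}

For an admissible window no further smoothness condition is needed under local alternatives.

\begin{corollary}\label{alt}
Let $w$ be $p$-admissible for monitoring and $\eps\in\cN_p$. Let $f=f_n$ in (\ref{model}), and suppose that the step functions $h_n=|n|^{1/2}(f_n-f_0)(k/n)$ on $C_k$ converge to $h$ in $L^2(I)$. Then, in the supremum norm,
\[
F_n^w(s,x)\Rightarrow F^w(s,x)+\int_{I\cap\{z_1\le s\}}w(x-z)h(z)\,dz .
\]
\end{corollary}

\section{Extensions: Sharp windows and unknown shapes}\label{ext}

\subsection{Sharp Windows}

For indicator functions the criteria become geometric. By Theorem~\ref{mainp} the two notions of admissibility need not be distinguished when $p>2$.

\begin{theorem}\label{shapes}
Let $D\subset\R^q$ be a bounded Borel set.
\begin{itemize}
\item[(a)] The window $\1_D$ is $2$-admissible, in either sense, if and only if $D$ is a finite union of boxes up to a null set.
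\item[(b)] If $D$ is a polytope, then $\1_D$ is $p$-admissible for every $p>2$.
\item[(c)] If $D$ has finite perimeter, then $\1_D$ is $p$-admissible for every $p>2q$.
\item[(d)] If $q\ge2$ and $D$ is a nonempty open set with $C^\infty$ boundary, then $\1_D$ is not $p$-admissible for any $p\le2q$.
\end{itemize}
The same four statements hold for monitoring with the window $\varphi\otimes\1_D$ on $\R^{1+q}$, where $\varphi\ne0$ has bounded variation.
\end{theorem}

The last sentence, with $q=2$, gives the first three rows of the table in the introduction.

\subsection{The Case of an Unknown Shape}

If the shape of the change is unknown, one searches over many regions at once. Let $q=3$, let $\mathcal K$ be the class of compact convex subsets of $[0,1]^2$, and put
\[
G_n(s,K)=\int_{(0,s]\times K}R_n(z)\,dz,\qquad s\in[0,1],\ K\in\mathcal K .
\]

\begin{theorem}\label{convex}
\begin{itemize}
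\item[(a)] If $\eps\in\cN_p$ for some $p>6$, then $G_n(s,K)\Rightarrow\sigma\int_{(0,s]\times K}dB$ in $\ell^\infty([0,1]\times\mathcal K)$ under $H_0$.
\item[(b)] The statistic $\sup_{s,K}|G_n(s,K)|$ breaks down in $\cN_6$, even if $K$ runs only through the discs in $\mathcal K$.
\end{itemize}
\end{theorem}

Thus the infinite-dimensional class of convex regions costs no more moments than the three-parameter class of discs.

\begin{remark}
The negative results concern the classes $\cN_p$. They show, for instance, that the exponent $2q$ of Kirch, Klein and Meyer (2023) cannot be lowered by an argument that uses only Assumptions~1 and~2. They do not say that this exponent is needed for $M$-dependent noise. For monitoring with $p=2$ we have characterized product windows only.
\end{remark}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Constants $C$ may change from line to line. They never depend on $n$, on the scale index $j$, or on the functions being estimated. Assumption~2 and Jensen's inequality give
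\begin{equation}\label{mom}
\Bigl\|\int a\,\xi_n\Bigr\|_{p,P}\le C_\eps\|a\1_I\|_2,\qquad a\in L^2(\R^q).
\end{equation}
By Assumption~1, $\int a\,\xi_n\Rightarrow\sigma\int_I a\,dB$ for linear combinations $a$ of indicators of boxes. By (\ref{mom}) this extends to all $a\in L^2$. So the finite-dimensional distributions of all our processes converge, and only tightness is at issue.

The first lemma is a standard maximal inequality, cf.\ M\'oricz (1983).

\begin{lemma}\label{max}
Let $p>2$, and let $\zeta$ be a locally bounded random function with $\|\int a\zeta\|_{p,P}\le\|a\|_2$ for all windows $a$. Let $1\le l\le q$, and let $a$ be a window of the form $a_1(z_1)\cdots a_{l-1}(z_{l-1})\,a_l(z_l,\dots,z_q)$. Then
\[
\Bigl\|\sup_{t\in\R^l}\Bigl|\int_{z_1\le t_1,\dots,z_l\le t_l}a\zeta\Bigr|\Bigr\|_{p,P}\le C\|a\|_2 .
\]
\end{lemma}

\begin{proof}
For $k\in\mathbb N_0^l$, cut the $i$th axis at the dyadic quantiles of order $k_i$ of the $i$th marginal of $a^2dz$. Put $\kappa=k_1+\dots+k_l$. By the product form, each of the $2^\kappa$ resulting cells has mass $2^{-\kappa}\|a\|_2^2$. The largest of the absolute integrals of $a\zeta$ over these cells therefore has norm at most $2^{\kappa(1/p-1/2)}\|a\|_2$. An orthant whose corner consists of dyadic quantiles is a disjoint union of cells, with at most one cell for each $k$. Sum over $k$, and pass to general $t$ by continuity.
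\end{proof}

\begin{lemma}\label{prop}
\begin{itemize}
\item[(a)] $\cA_p$ is a Banach space in which $C_c^\infty$ is dense. It is invariant under invertible affine changes of variables and under multiplication by functions in $C_c^\infty$.
\item[(b)] Tensor products of functions in $\cA_p$ lie in $\cA_p$. If $\varphi\ne0$ and $g$ are windows on $\R$ and $\R^{q-1}$ with $\varphi\otimes g\in\cA_p$, then $g\in\cA_p$.
\end{itemize}
\end{lemma}

\begin{proof}
Completeness, density, affine invariance and the first part of (b) follow directly from (\ref{Ap}). With $e_\theta(u)=e^{i\theta\cdot u}$ we have $e_\theta(f*g)=(e_\theta f)*(e_\theta g)$. Fourier inversion of $\chi\in C_c^\infty$ then gives $\|\chi w\|_{\cA_p}\le C\|\widehat\chi\|_1\|w\|_{\cA_p}$.

For the last claim choose $\psi\in C_c^\infty(\R)$ with $\int\psi\varphi=1$. For $f\in L^2(\R^q)$ and $h\in L^{p'}(\R^q)$,
\[
\int\psi(z_1)(f*h)(z_1,\cdot)\,dz_1=\int f_t*h(t,\cdot)\,dt,\qquad f_t=\int\psi(t+u)f(u,\cdot)\,du .
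\]
By Young's inequality, $t\mapsto\|f_t\|_2$ has $L^p$ norm at most $C_\psi\|f\|_2$. By H\"older's inequality, the right side has norm at most $C_\psi\|f\|_2\|h\|_{p'}$ in $\cA_p(\R^{q-1})$. Apply this to each term of a representation of $\varphi\otimes g$.
\end{proof}

For $b\in C_c^\infty(\R^q)$ define
\[
\|b\|_\square=\sup_{R\text{ a box}}\Bigl|\int_Rb\Bigr|,\qquad
[b]_p=\sup\bigl\{\|a*b\|_p:\ a\in L^2([0,1]^q),\ \|a\|_2\le1\bigr\}.
\]

\begin{lemma}\label{dual}
Let $w$ be a window and $\delta>0$.
\begin{itemize}
\item[(a)] If $p>2$ and $w\notin\cA_p$, there is an open cube $Q$ of side $\delta$ such that $\int wb$ is unbounded on $\{b\in C_c^\infty(Q):[b]_p\le1\}$.
\item[(b)] If $w\notin\cV+\cA_2$, there is an open cube $Q$ of side $\delta$ such that $\int wb$ is unbounded on $\{b\in C_c^\infty(Q):[b]_2+\|b\|_\square\le1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that the functional is bounded for a cube $Q$, and let $\chi\in C_c^\infty(Q)$. We show that $\chi w$ lies in $\cA_p$, respectively in $\cV+\cA_2$. A partition of unity then proves the lemma.

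Let $X$ be the product of the unit balls of $L^2([0,1]^q)$ and $L^{p'}(\R^q)$. With the weak topologies, $X$ is compact and metrizable. For $b\in C_c^\infty(Q)$ the operator $f\mapsto f*b$ from $L^2([0,1]^q)$ to $L^p$ is compact. Hence $\Phi_b(f,g)=\int(f*b)g$ is continuous on $X$, and its supremum norm is $[b]_p$. In case (b) we add to $X$ a disjoint copy of $\overline Q$ and put $\Phi_b(u)=\int_{z\ge u}b(z)\,dz$ there. The supremum of $|\Phi_b|$ over $\overline Q$ is at least $2^{-q}\|b\|_\square$.

The theorems of Hahn--Banach and Riesz give finite signed measures $\nu_1$ on $X$ and $\nu_2$ on $\overline Q$ with $\int wb=\int\Phi_b\,d(\nu_1+\nu_2)$, where $\nu_2=0$ in case (a). With $\check f(z)=f(-z)$ this says that
\[
w(z)=\int_X(\check f*g)(z)\,d\nu_1(f,g)+\nu_2((-\infty,z])\qquad\text{for a.e.\ }z\in Q .
\]
The weak and norm Borel sets of a separable Banach space coincide, so the first term is a Bochner integral in $\cA_p$. Its product with $\chi$ lies in $\cA_p$ by Lemma~\ref{prop}. Every derivative of the second term that is of order at most one in each variable is a locally finite measure. By the Leibniz rule, its product with $\chi$ lies in $\cV$.
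\end{proof}

The next proposition supplies all counterexamples. For a family $b=(b^\rho)_{\rho\in[0,1]}$ of test functions, define $[b]_p$ as above with $(\int_0^1\|a*b^\rho\|_p^p\,d\rho)^{1/p}$ in place of $\|a*b\|_p$.

\begin{proposition}\label{hide}
Let $2\le p<\infty$. For each $j\ge1$ let $Q_j$ be an open cube of side $\delta_j\le1/4$. Let $b_j^\rho\in C_c^\infty(Q_j)$ and windows $w_j^\rho$ depend measurably on $\rho\in[0,1]$, with $\sup_\rho(\|b_j^\rho\|_{C^1}+\|w_j^\rho\|_1)<\infty$. Suppose that for all $j$ and $\rho$
\begin{itemize}
\item[(i)] $[b_j]_p\le2^{-j}$;
\item[(ii)] $|\int w_j^\rho b_j^\rho|\ge j+1$;
\item[(iii)] if $p=2$, then $\delta_j\le2^{-j}$ and $\|b_j^\rho\|_\square\le2^{-j}\delta_j^{q/2}$.
\end{itemize}
Then there are a field $\eps\in\cN_p$ and integers $m_j$ as in Definition~\ref{adm} such that, along $n=(m_j,\dots,m_j)$,
\[
\sup_\rho\ \sup_{x:\,x-Q_j\subset I}\bigl|F_n^{w_j^\rho}(1,x)\bigr|\to\infty\qquad\text{in probability.}
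\]
\end{proposition}

\begin{proof}
Translating $b_j^\rho$ and $w_j^\rho$ together, we may assume that $Q_j=(0,\delta_j)^q$.

\emph{Step 1: fields on $\R^q$.} Put
\[
\widetilde b_j^\rho=\sum_{e\in\{0,1\}^q}(-1)^{e_1+\dots+e_q}\,b_j^\rho(\cdot-2e).
\]
This function is supported in $([0,\delta_j]\cup[2,2+\delta_j])^q$, and its integral along every line parallel to an axis vanishes. Choose periods $P_j\in(1/4,1/2)$ such that $1,1/P_1,1/P_2,\dots$ are linearly independent over $\mathbb Q$. Let $V_j$ be uniform on $[0,P_j)^q$ and $\Lambda_j=V_j+P_j\Z^q$. Give each $y\in\Lambda_j$ marks $U_y$ and $\rho_y$, uniform on $[-1,1]$ and $[0,1]$. All offsets and marks are independent. The field
\[
\zeta_j(z)=\sum_{y\in\Lambda_j}U_y\,\widetilde b_j^{\rho_y}(y-z)
\]
is centered, stationary and bounded by a constant depending on $j$. It has three further properties.

First, for all windows $a$,
\begin{equation}\label{one}
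\Bigl\|\int a\zeta_j\Bigr\|_{p,P}\le C2^{-j}\|a\|_2 .
\end{equation}
Indeed, the integral equals $\sum_{\ell\in\Z^q}U_yc_\ell$, where $y=V_j+P_j\ell$ and $c_\ell=(a*\widetilde b_j^{\rho_y})(y)$. Khintchine's inequality, applied given the offset and the $\rho_y$, and Minkowski's inequality bound its squared norm by $C\sum_\ell\|c_\ell\|_{p,P}^2$. The variable $c_\ell$ depends only on the restriction of $a$ to $A_\ell=P_j\ell+[-3,1]^q$. The density of $V_j$ is at most $4^q$. Splitting $A_\ell$ into unit cubes therefore gives $\|c_\ell\|_{p,P}\le C[b_j]_p\|a\1_{A_\ell}\|_2$. The cubes $A_\ell$ have bounded overlap, and (\ref{one}) follows.

Second, for every box $R$,
\begin{equation}\label{two}
\Bigl|\int_R\zeta_j\Bigr|\le C\sup_\rho\|b_j^\rho\|_\square .
\end{equation}
Since its line integrals vanish, the term with index $y$ can contribute only if, for every $i$, an endpoint of the $i$th side of $R$ lies in $[y_i-3,y_i]$. The number of such $y$ is bounded, and each contributes at most $2^q\|b_j^{\rho_y}\|_\square$.

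Third, there are numbers $\eta_j$ with $\sum_j\eta_j<\infty$ such that, for every box $A$,
\begin{equation}\label{three}
P\Bigl(\sup_{R\subset A}\Bigl|\int_R\zeta_j\Bigr|>\eta_j|A|^{1/2}\Bigr)\le\eta_j .
\end{equation}
Here $R$ runs through boxes and $|A|$ is the volume. For $p>2$ this follows, with $\eta_j=C2^{-j/2}$, from (\ref{one}), Lemma~\ref{max} with $a=\1_A$, and Markov's inequality. Now let $p=2$. If all sides of $A$ have length at least $\delta_j$, then (\ref{two}) and (iii) bound the supremum by $C2^{-j}|A|^{1/2}$. Suppose instead that the $i$th side is shorter than $\delta_j$. The support of $\zeta_j$ projects on the $i$th axis into the set $V_{j,i}+P_j\Z-([0,\delta_j]\cup[2,2+\delta_j])$. The $i$th side of $A$ meets this set with probability at most $4\delta_j/P_j\le16\cdot2^{-j}$. If it does not, then $\zeta_j$ vanishes on $A$, however long the other sides are. So (\ref{three}) holds with $\eta_j=C2^{-j}$.

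\emph{Step 2: the noise.} Choose increasing integers $m_j>4$ so large that
\begin{equation}\label{mj}
m_j^{-q/2}\sup|\zeta_j|\le2^{-j}\qquad\text{and}\qquad q\,m_j^{-1}\sup_\rho\|w_j^\rho\|_1\|\nabla b_j^\rho\|_\infty\le1 .
\end{equation}
For $k\in\Z^q$ put
\[
\eps_k^{(j)}=m_j^{q/2}\int_{\prod_i((k_i-1)/m_j,\,k_i/m_j]}\zeta_j .
\]
This field is strictly stationary, and $|\eps_k^{(j)}|\le2^{-j}$. By (\ref{one}) it satisfies Assumption~2 with constant $C2^{-j}$. Its covariances have finite range. So its spectral density $\phi_j$, normalized to be $1$ for white noise of unit variance, is a trigonometric polynomial. We have $\phi_j\le C4^{-j}$, and $\phi_j(0)=0$ by (\ref{two}).

Discard finitely many $j$, so that $\phi=\sum_j\phi_j\le1$. Let $\Gamma$ be an independent centered Gaussian field with spectral density $1-\phi$, and put
\[
\eps=\Gamma+\sum_j\eps^{(j)} .
\]
This field is strictly stationary and uncorrelated, with unit variance. It differs from $\Gamma$ by at most $1$, and it satisfies Assumption~2.

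To see that it is ergodic, read the marks of $y\in\Lambda_j$ from an i.i.d.\ field on $\Z^q$ at the index $\lceil m_jy\rceil$. Different points of $\Lambda_j$ have different indices. The shift acts on the offsets $(V_j/P_j)_j$ as a rotation by the angles $1/(m_jP_j)$, which is ergodic by the choice of the periods. The i.i.d.\ fields and $\Gamma$ form an independent mixing system. The product is ergodic, and $\eps$ is a factor of it.

It remains to check Assumption~1. The density $1-\phi$ is continuous, bounded by $1$ and equal to $1$ at the origin. So the covariances of the partial sum field of $\Gamma$ converge to those of $B$. Its increments are Gaussian with variance at most $\sum_i|z_i-z_i'|$, which gives tightness. Let $Z_n^{(j)}$ be the partial sum field of $\eps^{(j)}$, and let $A=\prod_i(0,n_i/m_j]$. Since $Z_n^{(j)}$ is multilinear on each cell,
\[
\|Z_n^{(j)}\|_\infty\le|A|^{-1/2}\sup_{R\subset A}\Bigl|\int_R\zeta_j\Bigr| .
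\]
By (\ref{two}) this tends to zero for each fixed $j$. By (\ref{three}), for all $n$ and $J$,
\[
P\Bigl(\sum_{j>J}\|Z_n^{(j)}\|_\infty>\sum_{j>J}\eta_j\Bigr)\le\sum_{j>J}\eta_j .
\]
Hence $\sum_j\|Z_n^{(j)}\|_\infty\to0$ in probability, and Assumption~1 holds with $\sigma=1$.

\emph{Step 3: divergence.} Let $n=(m_j,\dots,m_j)$. The contribution of $\eps^{(j)}$ to $\xi_n$ is the cellwise mean of $\zeta_j\1_I$. Since $P_j<1/2$, we can select a point $y\in\Lambda_j\cap(1/4,3/4]^q$ as a function of $V_j$. Then $y-Q_j\subset I$, while the other $2^q-1$ parts of $\widetilde b_j^{\rho_y}(y-\cdot)$ vanish on $I$. With $w=w_j^{\rho_y}$ we therefore have
\[
F_n^w(1,y)=U_y\,\alpha+\alpha',
\]
where $(\alpha,\alpha')$ is independent of $U_y$, and $\alpha$ is the integral of $w(y-\cdot)$ against the cellwise mean of $b_j^{\rho_y}(y-\cdot)$. By (ii) and (\ref{mj}), $|\alpha|\ge j$. Conditioning on everything except $U_y$ gives $P(|F_n^w(1,y)|\le c)\le c/j$ for every $c>0$.
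\end{proof}

\begin{remark}
Step~3 evaluates only the coefficient $\alpha$. For a Riemann integrable window, $\alpha$ has the same limit as $m_j\to\infty$ if the cell means in (\ref{process}) are replaced by the point values $w(x-k/n)$. So the breakdown also occurs for the point-sampled detector.
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorems \ref{scan2} and \ref{mainp}]
\emph{Sufficiency.} If $v\in\cV$ has measure $\nu$, then
\[
F_n^v(s,x)=\int Z_n\bigl((x_1-u_1)\wedge s,\,x_2-u_2,\dots,x_q-u_q\bigr)\,d\nu(u).
\]
This is a bounded linear map of $Z_n$ into the continuous functions supported in a fixed compact set. Hence $v$ is admissible for monitoring under Assumption~1 alone. This is the argument of Prause and Steland (2017).

Now let $f\in L^2$ and $g\in L^{p'}$. Formula (\ref{process}) makes sense for $f$ and for $f*g$, and
\[
F_n^{f*g}(s,x)=\int g(x-y)F_n^f(s,y)\,dy .
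\]
Let $S=[0,1]$ if $p>2$, and $S=\{1\}$ if $p=2$. By Lemma~\ref{max} with $l=1$, respectively by (\ref{mom}),
\[
\E\sup_{s\in S}|F_n^f(s,y)|^p\le C\|f(y-\cdot)\1_I\|_2^p\le C\|f\|_2^{p-2}\|f(y-\cdot)\1_I\|_2^2 .
\]
The integral of the right side over $y$ is $C\|f\|_2^p$. H\"older's inequality and summation over (\ref{Ap}) give
\begin{equation}\label{key}
\E\sup_{s\in S,\,x\in\R^q}|F_n^u(s,x)|\le C\|u\|_{\cA_p},\qquad u\in\cA_p .
\end{equation}
Let $w=v+u$ with $v\in\cV$ and $u\in\cA_p$, and approximate $u$ in $\cA_p$ by $u'\in C_c^\infty$. Then $v+u'\in\cV$. By (\ref{key}), the processes $F_n^w$ on $S\times\R^q$ are approximated, uniformly in $n$, by tight sequences. So they are tight. This proves sufficiency in Theorem~\ref{scan2}, and that (c) implies (a) in Theorem~\ref{mainp}. Clearly (a) implies (b).

\emph{Necessity.} Suppose that $p>2$ and $w\notin\cA_p$, or that $p=2$ and $w\notin\cV+\cA_2$. Apply Lemma~\ref{dual} with $\delta_j=2^{-j-1}$. By homogeneity it yields test functions $b_j$, not depending on $\rho$, that satisfy (i)--(iii) of Proposition~\ref{hide} with $w_j^\rho=w$. So the scan statistic breaks down. In particular it is not tight, and $w$ is not admissible for scanning.
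\end{proof}

\begin{proof}[Proof of Theorem \ref{mon2}]
If $g\in\cV$, then $\varphi\otimes g\in\cV$, and admissibility was shown above. For the converse choose $t$ such that the right limit $\varphi(t+)$ is not zero, and put $w_t=w\1_{\{u_1\ge t\}}$. Then $F_n^{w_t}(1,x)=F_n^w(s,x)$, where $s$ is the point of $[0,1]$ nearest to $x_1-t$. By Theorem~\ref{scan2}, either $\sup_{s,x}|F_n^w|$ breaks down, or $w_t=v+u$ almost everywhere with $v(z)=\nu((-\infty,z])$ and $u$ continuous. In the second case we compare the jumps of both sides across the hyperplane $z_1=t$. This gives
\[
\varphi(t+)\,g(z')=\nu\bigl(\{t\}\times(-\infty,z']\bigr)\qquad\text{for a.e.\ }z'\in\R^{q-1},
\]
so $g\in\cV$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fourier}]
(a) Let $w_k$ be the part of $w$ with frequencies in the $k$th shell, and let $w_{-1}$ be the part with $|\theta|<1$. Take a real Schwartz function $\psi$ with $\widehat\psi=1$ on $\{|\theta|\le2\}$, and put $\psi_k=2^{kq}\psi(2^k\cdot)$. Then $w=\sum_{k\ge-1}w_k*\psi_k$ and $\|\psi_k\|_{p'}=C2^{kq/p}$.

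(b) The dual form of Sobolev's inequality states that $\|\widehat g\,(1+|\theta|)^{q/p-q/2}\|_2\le C\|g\|_{p'}$. Apply it and the Cauchy--Schwarz inequality to each term of (\ref{Ap}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{alt}]
We have $R_n=\xi_n+h_n$. The contribution of $h_n-h$ to (\ref{process}) is at most $\|w\|_2\|h_n-h\|_2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shapes}]
(a) Finite unions of boxes have indicators in $\cV$. Conversely, let $\1_D=v+u$ almost everywhere, with $v(z)=\nu((-\infty,z])$ and $u$ continuous. At every point $z$, the function $v+u$ has a limit from within each of the $2^q$ open orthants at $z$. Since $\1_D$ takes only the values $0$ and $1$, it is almost everywhere constant on each of these orthants, within a small cube centered at $z$. Finitely many such cubes cover $\overline D$, so $D$ is a finite union of boxes up to a null set.

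(c) Suppose that a window satisfies $\|w(\cdot+y)-w\|_2^2\le C|y|$. Plancherel's theorem, averaged over $|y|\le1/\lambda$, gives $\int_{|\theta|\ge\lambda}|\widehat w|^2\le C/\lambda$. So Lemma~\ref{fourier}(a) applies when $q/p<1/2$. This covers sets of finite perimeter. It also shows that windows of bounded variation on $\R$ lie in $\cA_p$ for every $p>2$.

(b) By the last sentence and Lemma~\ref{prop}, indicators of affine images of boxes lie in $\cA_p$ for $p>2$. Near each point, a simplex coincides with such an image. A partition of unity shows that its indicator lies in $\cA_p$. Now triangulate $D$.

(d) By monotonicity of $\cN_p$ it suffices to show that $\1_D\notin\cA_{2q}$. At a point of $\partial D$ farthest from the origin, all principal curvatures are nonzero. After a rigid motion, $D=\{u_q>h(u')\}$ near $0$, where $h(0)=0$, $\nabla h(0)=0$ and the Hessian of $h$ at $0$ is invertible. Let $\chi=\chi_1(u')\chi_2(u_q)$ be a cutoff with small support, with $\chi_1=1$ near $0$ and $\chi_2=1$ on an interval containing $h(\operatorname{supp}\chi_1)$. Integration by parts in $u_q$ gives, for every $N$,
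\[
\widehat{\chi\1_D}(\theta)=\frac1{i\theta_q}\int\chi_1(u')e^{-i(\theta'\cdot u'+\theta_qh(u'))}\,du'+O(|\theta_q|^{-N}).
\]
For $\theta$ in a narrow cone around the $q$th axis, the phase has a single stationary point, which is nondegenerate and lies where $\chi_1=1$. The method of stationary phase (H\"ormander, 1983, Section~7.7) gives $|\widehat{\chi\1_D}(\theta)|\ge c|\theta|^{-(q+1)/2}$ for large $\theta$ in this cone. For $p=2q$ the integral in Lemma~\ref{fourier}(b) is then at least $c\int^\infty d\lambda/\lambda=\infty$. Hence $\chi\1_D\notin\cA_{2q}$, and Lemma~\ref{prop}(a) gives the claim.

For the windows $\varphi\otimes\1_D$, use Theorem~\ref{mon2} and the proof of (a) if $p=2$. If $p>2$, then $\varphi\in\cA_p$, and Lemma~\ref{prop}(b) shows that $\varphi\otimes\1_D\in\cA_p$ if and only if $\1_D\in\cA_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}(a)]
For a planar set $E$ put $Y(E)=\sup_s|\int_{(0,s]\times E}\xi_n|$. For a rectangle $\Pi$ of any orientation, let $Y^*(\Pi)$ be the supremum of $Y(T)$ over all triangles $T\subset\Pi$.

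\emph{Step 1: triangles.} We claim that, for $p>4$,
\begin{equation}\label{tri}
\|Y^*(\Pi)\|_{p,P}\le C|\Pi|^{1/2}.
\end{equation}
An affine change of the spatial variables, with the corresponding normalization, preserves the bound $\|\int a\xi_n\|_{p,P}\le C_\eps\|a\|_2$. So we may take $\Pi=[0,1]^2$. Let $H_\tau$ be the half-plane with normal angle and offset $\tau\in[0,2\pi]\times[-2,2]$. Let $X_\tau(s,t)$ be the integral of the noise over $(0,s]\times(\Pi\cap H_\tau\cap\{z_2\le t\})$. Lemma~\ref{max} with $l=2$ gives
\[
\Bigl\|\sup_{s,t}|X_\tau-X_{\tau'}|\Bigr\|_{p,P}\le C|\tau-\tau'|^{1/2}.
\]
Dyadic chaining in the two parameters bounds the norm of $\sup_{\tau,s,t}|X_\tau(s,t)|$ by $C\sum_k2^{k(2/p-1/2)}<\infty$. The indicator of a triangle is a signed sum of the indicators of the trapezoids below its edges. Each trapezoid is a difference of two sets $\Pi\cap H_\tau\cap\{z_2\le t\}$. This proves (\ref{tri}).

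\emph{Step 2: inscribed polygons.} Let $K\in\mathcal K$ have nonempty interior; otherwise $G_n(\cdot,K)=0$. Parametrize the boundary of the outer parallel body of $K$ at distance $1$ by arc length, as $\gamma(t)=x(t)+\nu(t)$, $0\le t\le L$. Here $x(t)$ is the nearest point of $K$, $\nu(t)$ is an outer unit normal of $K$ at $x(t)$, and $2\pi\le L\le2\pi+4$. Both $x$ and $\nu$ are $1$-Lipschitz. Let $K_j$ be the polygon with vertices $x(iL2^{-j})$, $0\le i<2^j$. Up to null sets, $K_j$ increases to $K$, and $K_{j+1}\setminus K_j$ is a disjoint union of $2^j$ possibly degenerate triangles. The triangle belonging to the arc $[t,t']=[iL2^{-j},(i+1)L2^{-j}]$ has vertices $x(t)$, $x((t+t')/2)$ and $x(t')$.

For each direction $e$ in a $2^{-j}$-net of the unit circle, tile the plane by rectangles with side $4^{-j}$ along $e$ and side $2^{-j}$ across $e$. Keep the tiles that meet $[0,1]^2$. This gives at most $C2^{4j}$ pairs (direction, tile). To each pair associate the rectangle $\Pi$ obtained by dilating the tile about its center by a large absolute constant, so that $|\Pi|\le C2^{-3j}$.

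Assign to the arc $[t,t']$ a direction $e$ within $2^{-j}$ of $\nu(t)$ and a tile containing $x(t)$. For $t''\in[t,t']$ we have $|x(t'')-x(t)|\le C2^{-j}$. By convexity,
\[
0\le\langle x(t)-x(t''),\nu(t)\rangle\le\langle x(t)-x(t''),\nu(t)-\nu(t'')\rangle\le C4^{-j}.
\]
Hence the triangle of this arc lies in $\Pi$. Moreover, $\gamma([t,t'])$ lies in a disc of radius $C2^{-j}$ that is determined by the pair. A convex curve has length at most $2\pi r$ inside a disc of radius $r$. So each pair is assigned to at most $C$ arcs of $K$. H\"older's inequality now gives, for all $K$ at once,
\[
Y(K_{j+1}\setminus K_j)\le C2^{j(1-1/p)}\Bigl(\sum_\Pi Y^*(\Pi)^p\Bigr)^{1/p},
\]
where the sum runs over all pairs. Together with (\ref{tri}) this yields
\begin{equation}\label{tail}
\Bigl\|\sup_KY(K\setminus K_J)\Bigr\|_{p,P}\le C\sum_{j\ge J}2^{j(1-1/p)}\,2^{4j/p}\,2^{-3j/2}=C\sum_{j\ge J}2^{j(3/p-1/2)}.
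\end{equation}
Since $p>6$, the right side tends to zero as $J\to\infty$.

\emph{Step 3: tightness.} Round the vertices of $K_J$ to the grid $M^{-1}\Z^2$, and let $W_K$ be the winding number function of the resulting closed polygon. Only finitely many functions $W_K$ occur. The difference $\1_{K_J}-W_K$ is a signed sum of the indicators of $2^{J+1}$ triangles, each with a side of length at most $2/M$. Every such triangle lies in one of $CM^2$ fixed rectangles of area at most $C/M$. By (\ref{tri}), replacing $\1_{K_J}$ by $W_K$ causes an error whose supremum over $s$ and $K$ has norm at most $C2^JM^{2/p-1/2}$.

Choose first $J$ and then $M$ large. By (\ref{tail}), $G_n$ is then uniformly close to the finitely many processes $s\mapsto\int_{z_1\le s}W_K\,\xi_n$, uniformly in $n$. Each of these is tight in $C[0,1]$ by (\ref{mom}) and Kolmogorov's criterion. So $G_n$ is asymptotically tight and converges weakly (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).
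\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}(b)]
We use the inequality of Strichartz (1977) for the wave equation in the plane:
\begin{equation}\label{str}
\int_\R\bigl\|e^{\pm ir\sqrt{-\Delta}}(-\Delta)^{-1/4}a\bigr\|_6^6\,dr\le C\|a\|_2^6,\qquad a\in L^2(\R^2).
\end{equation}
For $T>2$ let $\kappa_T$ be smooth, with values in $[0,1]$, supported in $[1,T+1]$ and equal to $1$ on $[2,T]$. For $r=(1+\rho)/32$, $\rho\in[0,1]$, define a real Schwartz function $\beta^\rho$ on $\R^2$ by
\[
\widehat{\beta^\rho}(\theta)=|\theta|^{-1/2}\cos(r|\theta|-3\pi/4)\,\kappa_T(|\theta|).
\]
By (\ref{str}), $\int_0^1\|a*\beta^\rho\|_6^6\,d\rho\le C\|a\|_2^6$, with $C$ independent of $T$.

Let $\chi\in C_c^\infty((-1/8,1/8)^2)$ equal $1$ on the disc of radius $1/16$ about the origin. Let $\psi\in C_c^\infty((0,1/4))$ have integral $1$, and put $b^\rho=\psi\otimes(\chi\beta^\rho)$. Since $a*(e_\theta\beta^\rho)=e_\theta\cdot((e_{-\theta}a)*\beta^\rho)$, Fourier inversion of $\chi$ shows that the last bound also holds for $\chi\beta^\rho$. The inequalities of Minkowski and Young in the time variable then give $[b]_6\le C$, again uniformly in $T$.

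Let $w^\rho$ be the indicator of $(0,1/4)\times\{|u'|\le r\}$. The Fourier transform of the indicator of this disc is $2\pi rJ_1(r|\theta|)/|\theta|$, and
\[
J_1(\lambda)=(2/\pi\lambda)^{1/2}\cos(\lambda-3\pi/4)+O(\lambda^{-3/2}).
\]
Plancherel's theorem gives, with an absolute constant $c_0>0$,
\[
\int w^\rho b^\rho=c_0\,r^{1/2}\int\kappa_T(\lambda)\cos^2(r\lambda-3\pi/4)\,\frac{d\lambda}\lambda+O(1).
\]
This tends to infinity with $T$, uniformly in $\rho$.

Multiply $b^\rho$ by a constant so that (i) of Proposition~\ref{hide} holds, and take $T=T_j$ so large that (ii) holds. Apply the proposition with $p=6$ and $Q_j=(0,1/4)\times(-1/8,1/8)^2$. If $x-Q_j\subset I$, then $F_n^{w^\rho}(1,x)=G_n(x_1,K)-G_n(x_1-1/4,K)$ for a disc $K\in\mathcal K$. The assertion follows.
\end{proof}

\end{document}
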